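# Distributed Augmented Lagrangian Algorithms: Rate Limits under Asymmetric or Switching Weights

Claude

*Autonomous unpublished manuscript*

**Abstract—** Jakovetić, Moura, and Xavier showed that a distributed augmented Lagrangian method with Jacobi updates gains a digit of accuracy every $O(Q)$ communications, where $Q=\gamma/\lambda_2$ is the condition number divided by the algebraic connectivity. We determine how far any constant choice of the parameters can improve this bound when the weights are doubly stochastic and within relative distance $\varepsilon\le 1/20$ of a symmetric positive definite weight matrix. In the worst case over networks and smooth, strongly convex costs, the best tuning needs $\Theta(\sqrt Q+\varepsilon^2Q)$ communications per digit. With gradient updates, in their original step-size range, it needs $\Theta(\gamma+\sqrt Q+\varepsilon^2Q)$. The lower bounds hold for one fixed nonsymmetric matrix, and also for periodic switching between two symmetric matrices. Moreover, for every set of doubly stochastic weight matrices other than a single symmetric one, the worst-case cost of every tuning is $\Omega(\gamma)$, with a constant that depends on the set.

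**Index Terms—** distributed optimization, augmented Lagrangian, lower bounds, time-varying networks, consensus.

## I. Introduction

Distributed augmented Lagrangian (AL) methods have several tuning parameters: a penalty $\rho$, a dual step-size $\alpha$, and a number $\tau$ of inner iterations. Jakovetić, Moura, and Xavier [1], [2] proved linear convergence for two such methods, one with nonlinear Jacobi (NJ) updates and one with gradient updates. Their best rate per communication is $1-\Omega(1/Q)$, with $Q=\gamma/\lambda_2$. It is obtained at $\rho=0$, that is, by ordinary dual decomposition, and a footnote in [1] suggests that a positive penalty may do better.

In this paper, we show that the possible gain is governed by how exactly the weights are symmetric and constant. Suppose that they are doubly stochastic and within relative distance $\varepsilon\le1/20$ of a matrix allowed in [1]. Dual decomposition then keeps its rate. The best NJ tuning has, in the worst case over networks, the rate
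$$1-\Theta\left(\frac{1}{\sqrt Q+\varepsilon^2Q}\right).$$
For any fixed $\varepsilon>0$, the rate of [1] is therefore optimal up to a constant factor, among all constant $(\alpha,\rho,\tau)$. We give the corresponding result for gradient updates. We also show that, on every network, a sublinear dependence on $\gamma$ requires a single symmetric weight matrix.

We now relate these results to earlier work. On fixed networks, [3] proves linear convergence of the distributed alternating direction method of multipliers, and [4] obtains a $\sqrt\gamma$ dependence for a node-based version by tuning its penalty. Our results show that, for the algorithms of [1], such a gain does not survive a fixed perturbation of the weights as $\gamma$ grows.

The black-box lower bounds, in communications per digit, are $\Omega(\sqrt Q)$ for fixed networks [5] and $\Omega(\sqrt\gamma/\lambda_2)$ for time-varying ones [6]; see [7] for slowly changing graphs. The bound of [6] is attained by a momentum method, so no black-box argument can give the order $\gamma/\lambda_2$. Reference [8] shows that saddle-point dynamics can fail to converge on weight-balanced digraphs, and repairs them by tuning a gain.

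The closest lower bound is [9, Proposition 8]. It has order $\gamma+1/\lambda_2$ and concerns explicit linear gradient schemes on time-varying graphs, with sector-bounded gradients. Sharper bounds in [9] are numerical. For the algorithms of [1], we prove the product $\gamma/\lambda_2$, cover implicit (NJ) steps and every $\tau$, use only quadratic costs, and find the exact order in $\varepsilon$. Our contribution is the term $\varepsilon^2Q$ and the statement for every network; the case $\varepsilon=0$ is included for completeness.

Section II gives the model and Section III the algorithms. Section IV states and interprets the results, Section V proves them, and Section VI concludes.

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^\top/N$. We write $a^*$ for the conjugate transpose, $S^\dagger$ for the pseudoinverse, and $\mathbf i$ for the imaginary unit. An $N\times N$ matrix acts blockwise on a stacked vector $x=(x_1,\dots,x_N)$. Such a vector is a *consensus* vector if its blocks are equal, and *balanced* if they sum to zero.

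## II. Problem model

### A. Communication model

There are $N\ge2$ nodes. In communication round $n$, they average with a matrix $W(n)$ taken arbitrarily from a known nonempty set $\mathcal W$.

**Assumption 1** Each $W\in\mathcal W$ is doubly stochastic, and $\|W-J\|<1$.

We write $L=I-W$, with matching subscripts and arguments. Every nonzero eigenvalue $\nu$ of $L$ satisfies $|1-\nu|<1$, and hence $\operatorname{Re}(1/\nu)>1/2$.

**Nominal weights and their perturbations.** A matrix $W_0$ is *nominal* if it is symmetric, positive definite, and satisfies Assumption 1. The model of [1] is $\mathcal W=\{W_0\}$. Put $S=I-W_0$, let $\lambda_2$ be its second smallest eigenvalue, and define $\|x\|_S^2=x^\top Sx$ and $\|x\|_\dagger^2=x^\top S^\dagger x$. A doubly stochastic $W$ is an *$\varepsilon$-perturbation* of $W_0$ if
$$|u^\top(W-W_0)v|\le\varepsilon\|u\|_S\|v\|_S\quad\text{for all }u,v.\tag{1}$$
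For example, (1) holds if the weight of each undirected link is multiplied by a factor in $[1-\varepsilon,1+\varepsilon]$. Since $S\preceq I$, for $\varepsilon\le1/20$ it implies
$$\|Lx\|\le\|Lx\|_\dagger\le(1+\varepsilon)\|x\|_S,\qquad 2x^\top Lx-\|Lx\|^2\ge\tfrac34\|x\|_S^2.\tag{2}$$
The last inequality says that $\|Wx\|^2\le\|x\|^2-\frac34\|x\|_S^2$. In particular, $W$ satisfies Assumption 1.

### B. Optimization model

The nodes seek the minimizer $x^\star$ of $\sum_{i=1}^Nf_i$, where $f_i:\mathbb R^d\to\mathbb R$ is private to node $i$.

**Assumption 2** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq HI$, where $0<\mu\le H$.

The constants $\mu,H$ are called $h_{\min},h_{\max}$ in [1]. We set $\gamma=H/\mu$ and, when a nominal matrix is given, $Q=\gamma/\lambda_2$.

## III. Algorithms

We number the inner iterations of [1] consecutively, so that iteration $n$ belongs to outer iteration $k=\lfloor n/\tau\rfloor$. Initially, $x(0)$ is a consensus vector and $\eta(0)=0$. Let $\overline x(n)=W(n)x(n)$. The NJ update is
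$$x_i(n+1)=\arg\min_y\Big\{f_i(y)+(\eta_i(k)-\rho\,\overline x_i(n))^\top y+\tfrac\rho2\|y\|^2\Big\}.\tag{3}$$
The gradient update is
$$x_i(n+1)=x_i(n)-\beta\big[\nabla f_i(x_i(n))+\rho(x_i(n)-\overline x_i(n))+\eta_i(k)\big].\tag{4}$$
Both variants end each outer iteration with
$$\eta(k+1)=\eta(k)+\alpha L(n)x(n),\qquad n=(k+1)\tau.\tag{5}$$

A *tuning* consists of constants $\alpha>0$, $\rho\ge0$, an integer $\tau\ge1$ and, for (4), a step-size $0<\beta\le1/(H+\rho)$. The range of $\beta$ is that of [1]; its restrictions on $\alpha$ and $\tau$ are dropped. The tuning may depend on $\mathcal W$, $\mu$, and $H$. Its rate per communication is
$$\mathcal R=\sup\ \limsup_{k\to\infty}\|x(k\tau)-\mathbf 1\otimes x^\star\|^{1/(k\tau)},$$
where the supremum is over dimensions, costs, initial points, and weight sequences in $\mathcal W$.

We put $K=1/(1-\mathcal R)$, with $K=\infty$ if $\mathcal R\ge1$. Thus $K$ measures the asymptotic number of communications per digit. Its infimum over all tunings is denoted by $K^\star_{\rm nj}$ for (3) and by $K^\star_{\rm grad}$ for (4).

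## IV. Limits on the convergence rates

Assumptions 1 and 2 are in force throughout. Our main result is the following.

**Theorem 1 (Lower bound)** There is an absolute constant $c>0$ with the following property. Let $0<\lambda\le1/2$ and $0\le\varepsilon\le1/20$. There are a nominal $W_0$ with $\lambda_2=\lambda$ and $\varepsilon$-perturbations $W_{\rm a},W_-,W_+$ of it on the same graph, with $W_\pm$ symmetric and positive definite, such that
$$K^\star_{\rm nj}\ge c\,(\sqrt Q+\varepsilon^2Q),\qquad K^\star_{\rm grad}\ge c\,(\gamma+\sqrt Q+\varepsilon^2Q)$$
for every $\gamma\ge1$, both for $\mathcal W=\{W_{\rm a}\}$ and for $\mathcal W=\{W_-,W_+\}$.

The proof uses only quadratic costs with $d\le4$, and constant or periodic weight sequences. The costs and the period depend on the tuning. The next result shows that the bounds cannot be raised.

**Theorem 2 (Matching upper bound)** Let $\mathcal W$ be any set of $\varepsilon$-perturbations of a nominal matrix, with $\varepsilon\le1/20$. Put
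$$w=\max\Big\{40\varepsilon^2,\frac1{10\sqrt Q}\Big\},\qquad\tau=1,\qquad\alpha=\frac{\mu}{16w}.$$
Then, with absolute implied constants:

(a) NJ updates with $\rho=100\mu wQ$ have $K=O(\sqrt Q+\varepsilon^2Q)$.

(b) Gradient updates with $\rho=100\mu wQ+3H$ and $\beta=1/(2\rho)$ have $K=O(\gamma+\sqrt Q+\varepsilon^2Q)$.

Also, NJ updates with the tuning $\rho=0$, $\alpha=\mu$, $\tau=1$ of [1] have $K\le3Q$.

We draw three conclusions. First, in the worst case over networks, tuning improves on the order $Q$ by a factor $\Theta(\min\{\sqrt Q,\varepsilon^{-2}\})$. The order $\sqrt Q$ survives exactly when $\varepsilon=O(Q^{-1/4})$, and extra inner iterations do not help.

Second, for fixed $\varepsilon>0$, every tuning is slower on $\{W_-,W_+\}$ than the momentum method of [6], by a factor $\Omega(\sqrt\gamma)$.

Third, the condition $\alpha\le h_{\min}$ of [1] reflects a real obstruction. Lemma 3 below, applied with small $\lambda$, shows that a tuning with $K<\infty$ on all the networks of Theorem 1, for a given $\varepsilon>0$, must have $\alpha=O(\tau h_{\min}/\varepsilon^2)$.

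Theorem 1 uses particular networks. The loss of the $\sqrt\gamma$ dependence occurs on all of them.

**Theorem 3 (Every network)** Suppose that $\mathcal W$ contains a nonsymmetric matrix, or two distinct matrices. Then there is $c(\mathcal W)>0$ such that $K^\star_{\rm nj}\ge c(\mathcal W)\,\gamma$ for all $\gamma\ge1$.

In contrast, Theorem 2 gives $K^\star_{\rm nj}=O(\sqrt\gamma)$ for a single nominal matrix.

The mechanism behind the lower bounds is as follows. Each cost has one direction of low curvature and one of high curvature, and these directions are tilted differently at different nodes. Under an aggressive tuning, the network average then behaves as an almost undamped oscillator, whose frequency we set through the tilt. Asymmetric weights make its stiffness nonreal, and switching weights modulate it. The resulting instabilities are known in mechanics as flutter and parametric resonance [10]; the switching pattern we use is that of Meissner's equation.

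## V. Proofs

### A. Preliminaries on quadratic costs

We identify $\mathbb C$ with $\mathbb R^2$ and use costs $f_i(y)=\frac12y^*M_iy+\operatorname{Re}(g_i^*y)$. Here $M_i$ is Hermitian with spectrum in $[\mu,H]$, and $\sum_ig_i=0$, so that $x^\star=0$. Absorb $g_i$ into $\eta_i$, and let $M=\operatorname{diag}(M_i)$. The primal updates become
$$x(n+1)=x(n)-B\big[Mx(n)+\rho L(n)x(n)+\eta(k)\big],\tag{6}$$
with $B=(M+\rho I)^{-1}$ for (3) and $B=\beta I$ for (4).

Any consensus $x(0)$ and any balanced $\eta(0)$ can now occur. We call such initial states *admissible*. If $K<\infty$, their orbits are bounded, because $x(k\tau)$ decays geometrically and so the increments in (5) are summable.

For $h\in[\mu,H]$, let $b_h=1/(h+\rho)$ for (3) and $b_h=\beta$ for (4). In both cases $0<b_h(h+\rho)\le1$. Write $b=b_\mu$.

**Lemma 1** Let $K<\infty$, let $W\in\mathcal W$, and let $\nu\ne0$ be an eigenvalue of $L$. Then
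$$K\ge\frac1{\mu b},\qquad\alpha b\le\frac4{1-|1-\nu|},\qquad K+\tau\ge\frac{\tau H}{2\alpha}\operatorname{Re}\frac1\nu.\tag{7}$$

*Proof.* Take $W(n)\equiv W$ and scalar $M_i=h$. For $h=\mu$, $x(0)=\mathbf 1$, and $\eta(0)=0$, we get $x(n)=(1-\mu b)^n\mathbf 1$. This proves the first bound.

Next let $x(0)=0$, and let $\eta(0)$ be an eigenvector for $\nu$, which is necessarily balanced. Set
$$t=1-b_h(h+\rho\nu),\qquad e=b_h\frac{1-t^\tau}{1-t},\qquad\vartheta=1-|1-\nu|\in(0,|\nu|].$$
Since $t=1-b_h(h+\rho)+b_h\rho(1-\nu)$, we have $1-|t|\ge b_h(h+\rho\vartheta)>0$. Also $|1-t|\le b_h(h+\rho|\nu|)$. Hence $|e|\ge b_h\vartheta/|\nu|$.

Along the eigenvector, one outer iteration reads $x^+=t^\tau x-e\eta$, $\eta^+=\eta+\alpha\nu x^+$. Its eigenvalues $z_1,z_2$ satisfy
$$z_1z_2=t^\tau,\qquad(1-z_1)(1-z_2)=\alpha\nu e,\qquad\frac1{1-z_1}+\frac1{1-z_2}=1+\frac{h+\rho\nu}{\alpha\nu}.\tag{8}$$
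The primal sequence has generating function $-es/((1-z_1s)(1-z_2s))$, so $|z_j|\le\mathcal R^\tau<1$. With $h=\mu$, the middle identity gives $\alpha b\vartheta\le4$.

With $h=H$, the last identity gives $2/(1-\mathcal R^\tau)\ge(H/\alpha)\operatorname{Re}(1/\nu)$. The third bound follows, because $\mathcal R^\tau=(1-1/K)^\tau\le K/(K+\tau)$. ∎

**Lemma 2** For NJ updates with $K<\infty$, every initial state $(x,\eta)$ with balanced $\eta$ has a bounded orbit under (5)–(6), for every weight sequence in $\mathcal W$.

*Proof.* Fix $W\in\mathcal W$. The states whose orbits are bounded for every sequence starting with $W$ form a subspace $\mathcal B$. It contains the admissible states. It is invariant under one outer iteration with constant weights $W$, since we may prepend $\tau$ copies of $W$ to a sequence.

For consensus $x$, this iteration maps $(x,\eta)$ to $(x-G(Mx+\eta),\eta^+)$, where $G=\sum_{s<\tau}(\rho BW)^sB$. Subtracting this from the admissible state $(x,\eta^+)$ shows that $(G(Mx+\eta),0)\in\mathcal B$. The matrix $G$ is invertible because $\|\rho BW\|<1$. The vectors $Mx+\eta$ fill the whole space because $\sum_iM_i$ is invertible. Thus $\mathcal B$ contains every state with balanced $\eta$. ∎

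We also need an elementary fact about oscillators. Let $A(m)=\left(\begin{smallmatrix}0&-1\\m&0\end{smallmatrix}\right)$, let $0<\omega\le1$, and suppose that
$$Y_{k+1}=(I+\omega A(m_k))Y_k+O(\omega E),\tag{9}$$
with bounded $m_k$. Since $I+\omega A=e^{\omega A}+O(\omega^2)$, for $k=O(1/\omega)$ we have
$$Y_k=e^{\omega A(m_{k-1})}\cdots e^{\omega A(m_0)}Y_0+O(\omega\|Y_0\|+E).$$
For $m>0$, the flow of $A(m)$ over time $\pi/(2\sqrt m)$ maps $(y_1,y_2)$ to $(-y_2/\sqrt m,\sqrt m\,y_1)$. Define an *$(m',m'')$-cycle* as $\lceil\pi/(2\omega\sqrt{m'})\rceil$ steps with the value $m'$, followed by $\lceil\pi/(2\omega\sqrt{m''})\rceil$ steps with the value $m''$. Over such a cycle, the product of exponentials is
$$-\operatorname{diag}\big(\sqrt{m'/m''},\sqrt{m''/m'}\big)+O(\omega).\tag{10}$$

### B. Proof of Theorem 1

All implied constants in this subsection are absolute.

**The network.** Let $r$ be the largest integer with $\Lambda:=\lambda(2^r-1)\le1/2$. Then $2\Lambda+\lambda>1/2$ and $\lambda\le\Lambda$, so $\Lambda>1/6$. The nodes are the elements of $\mathbb Z_3^r$. Let $P_j$ be the cyclic shift in coordinate $j=0,\dots,r-1$, and define
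$$S=\frac\lambda3\sum_j2^j(2I-P_j-P_j^\top),\qquad L_{\rm a}=S+\frac{\varepsilon\lambda}{\sqrt3}\sum_j2^j(P_j-P_j^\top),\qquad L_\pm=(1\pm\varepsilon)S.$$
The corresponding weight matrices are doubly stochastic and have the same zero pattern.

The characters of $\mathbb Z_3^r$, indexed by $t\in\{-1,0,1\}^r$, form a common orthogonal eigenbasis. The eigenvalues of $S$ are $\lambda\sum_j2^j|t_j|$, and those of $L_{\rm a}-S$ are $\mathbf i\varepsilon\lambda\sum_j2^jt_j$. Hence $W_0=I-S$ is nominal with $\lambda_2=\lambda$, condition (1) holds, and $W_\pm\succ0$.

Taking $t\in\{0,1\}^r$, we obtain for every $\ell\in\{\lambda,2\lambda,\dots,\Lambda\}$ a balanced vector $a$ with $|a_i|=1$ and
$$La=m\ell a,\qquad m=1+\mathbf i\varepsilon\ \text{ for }W_{\rm a},\qquad m=1\pm\varepsilon\ \text{ for }W_\pm.$$

By (2), $1-|1-m\Lambda|\ge3\Lambda/8>1/16$. Also $\operatorname{Re}(1/m)\ge1/2$. Applying Lemma 1 with $\nu=m\Lambda$ and $\nu=m\lambda$, we find that every tuning with $K<\infty$ satisfies
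$$K\ge\frac1{\mu b},\qquad\alpha b\le64,\qquad K+\tau\ge\frac{\tau H}{4\alpha\lambda}.\tag{11}$$

**Lemma 3** There is an absolute $\kappa_0\in(0,1)$ with the following property. Let $\varepsilon>0$ and $\kappa=\kappa_0\varepsilon$. For either of the two sets $\mathcal W$, a tuning has $K=\infty$ if
$$64\,\tau\mu\le\kappa^2\alpha\qquad\text{and}\qquad64\,\lambda\le\kappa^2Hb.\tag{12}$$

*Proof.* Suppose that $K<\infty$, so that (11) holds.

*Step 1: the costs.* Put
$$\omega=\frac{\kappa\alpha b}{64}\le\kappa,\qquad\ell_0=\frac{\omega^2}{\alpha b\tau}\le\frac{\kappa^2}{64}<\Lambda.$$
Let $\ell$ be the smallest multiple of $\lambda$ with $\ell\ge\ell_0$, and let $a$ be its eigenvector. Set $\delta=\sqrt{\ell_0/\ell}$ and $\chi=\sqrt{1-\delta^2}$, so that $\chi^2\ell=\ell-\ell_0<\lambda$. The vectors
$$e_i=(\chi,\ \delta a_i),\qquad e_i'=(-\delta,\ \chi a_i)$$
form an orthonormal basis of $\mathbb C^2$. Define $M_i$ by $M_ie_i=\mu e_i$ and $M_ie_i'=He_i'$.

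*Step 2: an exact reduction.* Consider states of the form
$$x_i=ue_i+ye_i',\qquad\eta_i=\frac{\alpha\ell\delta}{\omega}\,\zeta\,(0,a_i),$$
with scalars $u,y,\zeta$, and put $v=\chi y/\delta$. The first coordinate of $x_i$ does not depend on $i$, so $(Lx)_i=m\ell\delta(u+v)(0,a_i)$. Moreover, $(0,a_i)=\delta e_i+\chi e_i'$. The form is therefore preserved by the algorithm.

With $\varphi=\zeta+(\rho\omega/\alpha)m(u+v)$, an inner iteration (6) becomes
$$u\leftarrow(1-\mu b)u-\frac\omega\tau\varphi,\qquad v\leftarrow(1-Hb_H)v-Hb_H\,\frac{\alpha\chi^2\ell}{H\omega}\,\varphi.\tag{13}$$
The dual update (5) becomes $\zeta\leftarrow\zeta+\omega m(u+v)$. By (12) and $\rho b\le1$,
$$\mu b\le\frac{\kappa\omega}\tau,\qquad\frac{\rho\omega}\alpha\le\kappa,\qquad\frac{\alpha\chi^2\ell}{H\omega}\le\kappa.\tag{14}$$

*Step 3: the oscillator.* Start from the admissible state $u=y=0$, $\zeta=1$, with a weight sequence to be chosen in Step 4. The orbit is bounded. Let $Z\in[1,\infty)$ be the supremum of $|u|$ and $|\zeta|$ over all inner and outer iterations.

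By (13)–(14), each new $v$ is a convex combination of the old $v$ and a number of modulus at most $\kappa|\varphi|$. Thus
$$\sup|v|\le\kappa\big(Z+2\kappa(Z+\sup|v|)\big).$$
It follows that $v=O(\kappa Z)$ and $\varphi=\zeta+O(\kappa Z)$ throughout.

Sum (13) over one outer iteration and use $\omega\le\kappa$. The pair $Y_k=(u(k\tau),\zeta(k))$ then satisfies (9) with $E=\kappa Z$, where $m_k$ is the value of $m$ in round $(k+1)\tau$.

*Step 4: instability.* Divide the outer iterations into blocks, and choose coordinates $w_\pm$, as follows.

- For $\{W_{\rm a}\}$, a block has $\lceil1/\omega\rceil$ steps, and $w_\pm=\zeta\pm\mathbf i\sqrt m\,u$. The matrix $e^{A(m)}$ multiplies $w_\pm$ by $e^{\mp\mathbf i\sqrt m}$, and $\operatorname{Im}\sqrt m\ge\varepsilon/3$.
- For $\{W_-,W_+\}$, switch periodically so that each block is a $(1-\varepsilon,1+\varepsilon)$-cycle. Take $w_+=\zeta$ and $w_-=u$, and use (10).

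In both cases, the change of coordinates and its inverse are $O(1)$, and initially $|w_-|\le|w_+|$. There is also a number $g\ge1+\varepsilon/3$ such that, across each block,
$$|w_+^{\rm new}|\ge g|w_+|-O(\kappa Z),\qquad|w_-^{\rm new}|\le g^{-1}|w_-|+O(\kappa Z).$$

Take suprema over the starts of the blocks. The first inequality gives $\sup|w_+|=O(\kappa Z/\varepsilon)=O(\kappa_0Z)$. The second, with the initial condition, gives $\sup|w_-|=O(\kappa_0Z)$. By (9) and (13), the same bound holds for $u$ and $\zeta$ inside the blocks. Hence $Z=O(\kappa_0Z)$, which is false for small $\kappa_0$. ∎

**Completion of the proof.** Consider any tuning with $K<\infty$. If $\alpha\lambda\ge H/8$, then (11) gives $K\ge\alpha/(64\mu)\ge Q/512$, which is $\Omega(\sqrt Q+\varepsilon^2Q)$.

Otherwise, (11) gives $K\ge\tau H/(8\alpha\lambda)$. Multiplying by $K\ge1/(\mu b)$ yields $K^2\ge Q/512$. If $\varepsilon>0$, one of the inequalities in (12) must also fail:

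- If the first fails, then $K\ge\tau H/(8\alpha\lambda)\ge\kappa^2Q/512$.
- If the second fails, then $K\ge1/(\mu b)\ge\kappa^2Q/64$.

So $K=\Omega(\sqrt Q+\varepsilon^2Q)$ in all cases. For gradient updates, we also have $K\ge1/(\mu\beta)\ge\gamma$. ∎

### C. Proof of Theorem 2

We use a quadratic Lyapunov function with a primal-dual cross term, a device used for primal-dual dynamics in, e.g., [11].

Write $\lambda=\lambda_2$ and $F(x)=\sum_if_i(x_i)$. In this subsection, $x$ and $\eta$ denote the errors $x(n)-\mathbf 1\otimes x^\star$ and $\eta(n)+\nabla F(\mathbf 1\otimes x^\star)$; the latter is balanced. A superscript $+$ marks the next iteration, and $\Delta=x^+-x$. Both variants take the form
$$p\Delta=-g-\rho Lx-\eta,\qquad\eta^+=\eta+\alpha L^+x^+.$$
For (a), $p=\rho$ and $g=\nabla F(x(n+1))-\nabla F(\mathbf 1\otimes x^\star)$. For (b), $p=2\rho$, and $g$ uses $x(n)$ instead. Define
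$$U=\frac p2\|x\|^2+\frac1{2\alpha}\|\eta\|_\dagger^2,\qquad V=U+w\,\eta^\top S^\dagger x.$$
Since $w^2\alpha/(p\lambda)\le1/1600$, the cross term has modulus at most $U/40$. Hence $U/2\le V\le2U$. We abbreviate $r=\|x^+\|$, $s=\|x\|_S$, $s_+=\|x^+\|_S$, and $e=\|\eta\|_\dagger$.

*The primal term.* We first claim that
$$-g^\top x^+-\frac{p-\rho}2\|\Delta\|^2\le-\frac\mu4r^2-\frac{\|g\|^2}{4H}.$$
For (a), this follows from strong convexity and cocoercivity. For (b), use $(p-\rho)/2\ge3H/2$ and combine
$$g^\top x\ge\frac\mu2\|x\|^2+\frac{\|g\|^2}{2H},\qquad-g^\top\Delta\le\frac{\|g\|^2}{4H}+H\|\Delta\|^2,\qquad r^2\le2\|x\|^2+2\|\Delta\|^2.$$

Next, $S\preceq I$ and (1) give $-(x^+)^\top Lx-\frac12\|\Delta\|^2\le-\frac{1-\varepsilon}2(s^2+s_+^2)$. Since $\frac p2(r^2-\|x\|^2)=p\Delta^\top x^+-\frac p2\|\Delta\|^2$, we obtain
$$\frac p2(r^2-\|x\|^2)\le-\eta^\top x^+-\frac\mu4r^2-\frac{\|g\|^2}{4H}-\frac{2\rho}5(s^2+s_+^2).\tag{15}$$

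*The dual term.* By (1) and (2),
$$\frac{\|\eta^+\|_\dagger^2-e^2}{2\alpha}\le\eta^\top x^++\varepsilon es_++\alpha s_+^2.\tag{16}$$

*The cross term.* The increment of $\eta^\top S^\dagger x$ is $\alpha(x^+)^\top S^\dagger L^+x^++\eta^\top S^\dagger\Delta$. We have
$$p\,\eta^\top S^\dagger\Delta\le-e^2+\frac{e\|g\|}{\sqrt\lambda}+(1+\varepsilon)\rho es.$$
By (1) and Young's inequality, the increment is therefore at most
$$\alpha\Big(2r^2+\frac{\varepsilon^2s_+^2}{4\lambda}\Big)-\frac1p\Big(\frac{e^2}2-\frac{\|g\|^2}\lambda-2\rho^2s^2\Big).\tag{17}$$

Add (15), (16), and $w$ times (17), and use $\varepsilon es_+\le\frac w{4p}e^2+\frac{\varepsilon^2p}ws_+^2$. The parameters satisfy $w\le1/10$, $w\alpha=\mu/16$, and
$$\frac w{p\lambda}\le\frac1{100H},\qquad\frac{2w\rho^2}p\le\frac\rho5,\qquad\frac{\varepsilon^2p}w\le\frac\rho{20},\qquad\alpha\le\frac\rho{16},\qquad\frac{\mu\varepsilon^2}\lambda\le\frac\rho{4000}.$$
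Consequently,
$$V^+-V\le-\frac\mu8r^2-\frac w{4p}e^2-\frac\rho4s_+^2.$$
As $\|\eta^+\|_\dagger^2\le2e^2+4\alpha^2s_+^2$, the right side is at most $-\frac\mu{64p}U^+\le-\frac\mu{128p}V^+$. Thus $\mathcal R\le(1+\mu/(128p))^{-1/2}$, and $K\le512p/\mu$. This proves (a) and (b).

The last assertion follows from a standard weighted-gradient argument; compare [12]. Let $\widetilde F(x)$ be $F(\mathbf 1\otimes x^\star+x)$ minus its affine approximation at $x=0$. Let $\Psi(\eta)$ be the convex conjugate of $\widetilde F$ evaluated at $-\eta$. Then $\Psi$ is $1/H$-strongly convex and $1/\mu$-smooth, with minimum $\Psi(0)=0$.

For $\rho=0$, we have $x^+=-\nabla\Psi(\eta)$. With $\alpha=\mu$, smoothness and (2) give $\Psi(\eta^+)\le\Psi(\eta)-\frac38\mu s_+^2$. Strong convexity on the balanced subspace gives $s_+^2\ge\lambda\|(I-J)x^+\|^2\ge2\lambda\Psi(\eta)/H$. Hence $\Psi(\eta^+)\le(1-\frac3{4Q})\Psi(\eta)$. Since $r^2\le2\Psi(\eta)/\mu$, we get $K\le3Q$. ∎

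### D. Proof of Theorem 3

Fix a nonsymmetric matrix in $\mathcal W$ or, if there is none, two distinct symmetric ones. We also fix $a\in\mathbb C^N$ with $|a_i|\le1$, chosen below in terms of these matrices. Implied constants depend only on these choices, and never on $\gamma$ or the tuning. We show that $K\le\theta^3\gamma$ is impossible for a sufficiently small constant $\theta>0$.

*Step 1: the parameters.* Suppose that $K\le\theta^3\gamma$. The first two bounds in (7) give $\rho+\mu\le\theta^3H$ and $\alpha=O(\rho+\mu)$, so $\alpha\le H/8$. The third then gives $K\ge\tau H/(8\alpha)$, whence $\tau\mu\le8\theta^3\alpha$. It follows that $\mu\le\rho$ and $\alpha=O(\rho)$.

Put $\omega=\theta\alpha/\rho$, $\delta=\sqrt{\theta\omega/\tau}$, and $D=(H-\mu)/2$. Then
$$\omega=O(\theta),\qquad\delta\le1,\qquad\mu/\rho=O(\theta^2\omega/\tau),\qquad\rho/D=O(\theta^3).\tag{18}$$

*Step 2: one outer iteration.* Use costs on $\mathbb C^2$ with quadratic parts
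$$\frac\mu2(|y_1|^2+|y_2|^2)+\frac D2|y_2-\delta a_iy_1|^2.$$
They satisfy Assumption 2. Write $x_i=(u_i,\delta v_i)$ and $\eta_i=\rho(\xi_i,\delta\zeta_i/\theta)$, and let $\Gamma=\operatorname{diag}(a)$. The state is $X=(u,v,\xi,\zeta)$, with $\xi$ and $\zeta$ balanced.

Let the weights equal $W$ for $k\tau\le n<(k+1)\tau$, and put $L'=L((k+1)\tau)$. With $r_s=(\theta D/\rho)(v_s-\Gamma u_s)$, the inner iterations $s=1,\dots,\tau$ read
$$(1+\mu/\rho)u_s=Wu_{s-1}-\xi+\frac\omega\tau\Gamma^*r_s,\qquad r_s=-\zeta+\theta\big(Wv_{s-1}-(1+\mu/\rho)v_s\big).$$
The dual update is $\xi^+=\xi+(\omega/\theta)L'u_\tau$, $\zeta^+=\zeta+\omega L'v_\tau$.

Let $Z=\max_{0\le s\le\tau}(\|u_s\|+\|v_s\|)$. Then $r_s=-\zeta+O(\theta Z)$, so (18) gives
$$v_s=\Gamma u_s+O(\theta^2)(\|X\|+Z),\qquad u_s=Wu_{s-1}-\xi-\frac\omega\tau\Gamma^*\zeta+O(\theta\omega Z/\tau).$$
We have $\|W\|=1$, and the sums $\Sigma_s=\sum_{j<s}W^j$ are $O(1)$ on balanced vectors. Thus $Z=O(\|X\|+\theta^2Z)$, and so $Z=O(\|X\|)$.

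Put $p=\mathbf 1^\top u/N$, $q=u-p\mathbf 1$, and $y=a^*\zeta/N$. We obtain
$$\begin{aligned}
p^+&=p-\omega y+O(\theta\omega\|X\|),&&\text{(19a)}\\
\zeta^+&=\zeta+\omega L'\Gamma u^++O(\theta\omega\|X\|),&&\text{(19b)}\\
v^+&=\Gamma u^++O(\theta\|X\|),&&\text{(19c)}\\
q^+&=W^\tau q-\Sigma_\tau\xi+O(\omega\|X\|),&&\text{(19d)}\\
\xi^+&=\xi+(\omega/\theta)L'q^+.&&\text{(19e)}
\end{aligned}$$
On balanced vectors, $\Sigma_\tau^{-1}=L(I-W^\tau)^{-1}$ is also $O(1)$.

*Step 3: a nonsymmetric matrix.* Keep the weights constant at the nonsymmetric $W$, and let $\mathcal T$ be the map $X\mapsto X^+$. By Lemma 2, its spectral radius is at most one.

Since $L$ is not Hermitian, we can choose $a$ so that $m=a^*La/N$ is not real. Let $\sigma_0^2=-m$ with $\operatorname{Re}\sigma_0>0$. Let $\mathbb D$ be the closed disc with center $\sigma_0$ and radius $\frac12\operatorname{Re}\sigma_0$.

For $\sigma\in\mathbb D$, the number $z=1+\omega\sigma$ has $|z|>1$. Hence
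$$X(\sigma)=\omega(zI-\mathcal T)^{-1}(\mathbf 1,0,0,0)$$
is analytic near $\mathbb D$. It satisfies $X^+=zX-\omega(\mathbf 1,0,0,0)$.

By (19e), $zLq=\theta\sigma\xi$, so $q=O(\theta\|X\|)$. By (19d), also $\xi=O(\theta\|X\|)$. With (19a), we get $u^+=p\mathbf 1+O(\theta\|X\|)$. Then (19b) and (19c) give
$$\sigma\zeta=pLa+O(\theta\|X\|),\qquad zv=pa+O(\theta\|X\|).$$
Consequently $\|X\|=O(|p|)$, and (19a) becomes
$$(\sigma+m/\sigma)\,p(\sigma)=1+O(\theta|p(\sigma)|).$$

On the boundary of $\mathbb D$, the factor $\sigma+m/\sigma$ is bounded away from zero, so $p=O(1)$ there. At the center the factor vanishes, so $|p(\sigma_0)|=\Omega(1/\theta)$. For small $\theta$, this contradicts the maximum modulus principle.

*Step 4: two symmetric matrices.* Label the matrices $W_1,W_2$, and choose a real $a$, so that $m_j=a^\top L_ja/N$ satisfy $m_1>m_2$. Then $a$ is not constant, so $m_2>0$. Switch periodically, with each period an $(m_1,m_2)$-cycle of outer iterations. Let $\mathcal P$ be the state map over one period. By Lemma 2, its spectral radius is at most one.

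We first show that $\|X_k\|=O(\|X_0\|)$ during a period. When $W=W_j$ and $L'=L_j$, equations (19d)–(19e) agree, up to $O(\omega\|X\|)$, with the exact recursion for $(q,\xi)$ obtained by setting $a=0$. That is the recursion of Lemma 1 with $h=\mu$.

In an orthonormal eigenbasis of $W_j$, this recursion splits into $2\times2$ blocks with entries $O(1)$. By (8), each block has spectral radius below one and determinant of modulus at most $\|W_j-J\|$. One of its eigenvalues therefore has modulus at most $\|W_j-J\|^{1/2}<1$. Its Schur form now shows that all its powers are $O(1)$.

A period contains only two switching steps, each with an $O(1)$ matrix. Also, $p$ and $\zeta$ change by $O(\omega\|X\|)$ per step. Variation of constants gives
$$\|(p_k,q_k,\xi_k,\zeta_k)\|=O\Big(\|X_0\|+\omega\sum_{j<k}\|X_j\|\Big).$$
Equation (19c) controls $v_k$, and a period has $O(1/\omega)$ steps. The discrete Gronwall inequality yields $\|X_k\|=O(\|X_0\|)$. In particular, $\|\mathcal P\|=O(1)$.

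Next, with $m'=a^\top L'a/N$, equations (19a)–(19b) give
$$y^+=y+\omega m'p+\frac\omega Na^\top L'\Gamma q^++O(\theta\omega\|X_0\|).$$
By (19e), $\omega q^+=\theta(L')^\dagger(\xi^+-\xi)$. The third term therefore telescopes while $L'$ is constant, and its partial sums during a period are $O(\theta\|X_0\|)$.

After subtracting these partial sums from $y$, the pair $(p,y)$ satisfies (9) with $E=\theta\|X_0\|$. The values $m'$ follow the cycle with a shift of one step, which changes (10) by $O(\omega)$. So, after one period,
$$p=-\sqrt{m_1/m_2}\;p_0+O(\theta\|X_0\|).$$

Thus $\mathcal P$ is within $O(\theta)$ of a matrix with the eigenvalue $-\sqrt{m_1/m_2}$, whose modulus exceeds one. The dimension is fixed, $\|\mathcal P\|=O(1)$, and the spectral radius is uniformly continuous on bounded sets. For small $\theta$, the spectral radius of $\mathcal P$ therefore exceeds one, a contradiction.

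In both cases, the theorem holds with $c(\mathcal W)=\theta^3$. ∎

## VI. Conclusion

We determined, up to absolute constants, the best worst-case rates of the two distributed AL algorithms of [1] under doubly stochastic weight perturbations of relative size $\varepsilon\le1/20$. For fixed $\varepsilon>0$, no constant tuning improves the order $\gamma/\lambda_2$ that dual decomposition already achieves. On any given network, improving the linear dependence on $\gamma$ requires one fixed symmetric weight matrix. The lower bounds concern constant parameters and worst-case weight sequences; they do not cover adaptive tunings or independent random link failures.

## References

[1] D. Jakovetić, J. M. F. Moura, and J. Xavier, "Distributed augmented Lagrangian algorithms: Convergence rate," in *Proc. IEEE GlobalSIP*, 2013.

[2] D. Jakovetić, J. M. F. Moura, and J. Xavier, "Linear convergence rate of a class of distributed augmented Lagrangian algorithms," *IEEE Trans. Autom. Control*, 2015; arXiv:1307.2482.

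[3] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2014.

[4] A. Makhdoumi and A. Ozdaglar, "Convergence rate of distributed ADMM over networks," *IEEE Trans. Autom. Control*, 2017; arXiv:1601.00194.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[6] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," in *Proc. NeurIPS*, 2021.

[7] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" 2023; arXiv:2301.11817.

[8] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, 2014.

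[9] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Trans. Control Netw. Syst.*, 2020; arXiv:1907.05448.

[10] O. N. Kirillov, *Nonconservative Stability Problems of Modern Physics*. De Gruyter, 2013.

[11] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, 2019.

[12] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, 2006.
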